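\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\od}{o_\delta}

\begin{document}

\title{Two retrieval states and two capacities in
Blume-Emery-Griffiths neural networks at high activity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fully connected Blume-Emery-Griffiths networks with $\alpha N$ ternary patterns
of activity $a$ are studied without replicas, at positive temperature. For $a$
close to one it is proved that a single pattern can support two metastable
retrieval states, neither of which has a macroscopic overlap with any other
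pattern. One state has an overlap between $0.46$ and $0.81$. It exists at low
temperature for all $0<\alpha\le0.064$, uniformly as $a\to1$. The other has an
overlap close to one. For the standard couplings its region of existence is
determined to leading order as $a\to1$ and $\alpha\to0$, and is found to end at
$\alpha\sim2(1-a)^2/|\ln(1-a)|$. The proofs rest on a result valid for all
$0<a<1$ and every positive loading and temperature: below a fixed threshold the
overlaps with the other patterns are held near zero by an extensive free energy
barrier, and within this threshold these patterns can be replaced by Gaussian
ones.
\end{abstract}

\section{Introduction}

The Blume-Emery-Griffiths (BEG) network is the three-state Hebbian network that
results from an expansion of the mutual information between neurons and patterns
\cite{DK,BV02}. Its replica-symmetric phase diagrams have been obtained by
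Boll\'e and Verbeiren \cite{BV}. They find a critical capacity $\alpha_c=0.091$
at pattern activity $a=2/3$, which rises to $0.096$ when the weight $\gamma$ of
the biquadratic term is tuned. At $a=0.8$, the largest activity they treat at
finite loading, the retrieval region has shrunk to $\alpha<0.05$. It also
contains a small region where the fixed-point equations have two stable retrieval
solutions for the same pattern (figures 4 and 5 of \cite{BV}).

Since then L\"owe and Vermet \cite{LV} have shown, following Newman \cite{N},
that at fixed activity the patterns are surrounded by energy barriers up to some
positive loading. The replica-symmetric equations have been rederived by
interpolation, and parallel recall at low loading has been analysed
\cite{AABC}. For the two-state Hopfield model the equilibrium free energy is now
under rigorous control \cite{CCM,BD,ABCHIM}. To our knowledge, however, it has
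not been proved that the second retrieval solution of \cite{BV} has a counterpart
in the network itself. Nor has it been settled whether the capacity continues to
fall as $a\to1$. A signal-to-noise estimate suggests that it falls to zero,
because the biquadratic noise is of order $\sqrt\alpha/(1-a)$.

We settle both points for $a$ close to one and low positive temperature $T$. The
capacity does not fall to zero. For every $\gamma\ge1$ and every
$0<\alpha\le0.064$ there is a retrieval state in which between $49\%$ and $80\%$
of the neurons are active, and at most $3.6\%$ of these have a sign opposite to
the pattern. The bound $0.064$ exceeds the replica-symmetric capacity at $a=0.8$.
The signal-to-noise estimate applies to a different state, whose overlap is close
to one. For the standard weight $\gamma=1$ we find its boundary to leading order
as $a\to1$ and $\alpha\to0$. In the variables $k=\alpha|\ln(1-a)|/(1-a)^2$ and
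$\tau=T|\ln(1-a)|$ the boundary consists of the segment $k=2$, $\tau\le1$, and
the parabola $k=2\tau(2-\tau)$, $1\le\tau\le2$. Inside it the two states coexist.
The ratio of their capacities is therefore unbounded.

The main difficulty is to show that only one pattern condenses. The second state
is far from the pattern, and at small loading the network could lower its energy
by aligning its inactive sites with those of many other patterns. We prove that
an extensive barrier prevents this at every positive loading and temperature. The
proof combines an interpolation between pattern distributions, as in \cite{CH},
with the fact that a weak spike in a Wishart matrix cannot be detected
\cite{OMH,PWBM}. Treating the non-condensed patterns as Gaussian goes back to
\cite{AGS}, and comparisons with Gaussian patterns also appear in the equilibrium
theory \cite{BD,ABCHIM}. What is needed here is a version for metastable states.
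Our estimate for the signs reproduces the constant $0.1294\ldots$ found by
Stojnic \cite{S} for the Hopfield model with Gaussian non-condensed patterns, and
$0.064$ is just under half of it.

Section \ref{s:model} defines the model and its metastable states. Section
\ref{s:gauss} deals with the non-condensed patterns. The two retrieval states are
treated in section \ref{s:ret}, and section \ref{s:concl} lists what remains
open. Two technical lemmas are proved in the appendix.

\section{The model}\label{s:model}

The network has $N$ neurons $\sigma_i\in\{-1,0,1\}$. We write $n_i=\sigma_i^2$
and call $n$ the support of $\sigma$. The patterns $\xi^0,\dots,\xi^p$, with
$p=\lfloor\alpha N\rfloor$, have independent entries, equal to $\pm1$ with
probability $a/2$ each and to $0$ with probability $\delta=1-a$. With
$\eta_i^\mu=(\xi_i^\mu)^2-a$ the Hamiltonian reads
\[
H=-\frac12\sum_{i\ne j}\bigl(J_{ij}\sigma_i\sigma_j+\gamma K_{ij}n_in_j\bigr),
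\quad
J_{ij}=\frac{1}{a^2N}\sum_\mu\xi_i^\mu\xi_j^\mu,
\quad
K_{ij}=\frac{1}{a^2\delta^2N}\sum_\mu\eta_i^\mu\eta_j^\mu .
\]
Here $\gamma>0$ is the parameter of section 4.3 of \cite{BV}. We put $A=1/a$,
$B=\gamma/(a\delta)$, $\beta=1/T$ and
$Z(S)=\sum_{\sigma\in S}e^{-\beta H(\sigma)}$.

The pattern to be retrieved is $\xi=\xi^0$. We condition on it, and use only that
it has $aN+o(N)$ non-zero entries. Let $Nx_+$, $Nx_-$ and $Nx_0$ count the active
neurons with $\xi_i=\sigma_i$, $\xi_i=-\sigma_i$ and $\xi_i=0$ respectively, and
let $\omega(\sigma)=(x_+,x_-,x_0)$. This vector is linearly equivalent to the
usual order parameters
\[
m=\frac{x_+-x_-}{a},\qquad l=\frac{x_++x_-}{a}-\frac{x_0}{\delta},\qquad
q=x_++x_-+x_0 .
\]
The other patterns form the $p\times N$ matrices $X_{\mu i}=\xi_i^\mu/\sqrt a$
and $Y_{\mu i}=\eta_i^\mu/\sqrt{a\delta}$. The pairs $(X_{\mu i},Y_{\mu i})$ are
independent, bounded and centred, with unit covariance matrix. The corresponding
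overlaps are
\[
M=X\sigma/N,\qquad \Lambda=Yn/N,\qquad
D(\sigma)=\max_{1\le\mu\le p}\max(|M_\mu|,|\Lambda_\mu|).
\]

The limit $N\to\infty$ is always taken first. The symbol $o(1)$ refers to this
limit, in probability for random quantities, and `whp' means with probability
tending to one. Since $J_{ii}\to\alpha A$ and $\gamma K_{ii}\to\alpha B$
uniformly in $i$, we have, uniformly in $\sigma$,
\begin{equation}\label{ham}
-\frac HN=h(\sigma)+\frac A2|M|^2+\frac B2|\Lambda|^2+o(1),\qquad
h=\frac12\bigl[m^2+\gamma l^2-\alpha(A+B)q\bigr].
\end{equation}

Let $\cK\subset\cW\subset\R^3$, with $\cK$ compact and $\cW$ open. We call
$(\cK,\cW)$ a \emph{one-pattern state} with core $\cK$ if the following holds for
some $\epsilon>0$ and $\Omega=\{\omega\in\cW,\ D\le\epsilon\}$. For every
$t\in(0,\epsilon)$ there is $c>0$ such that, whp, $\Omega$ is non-empty and
\begin{equation}\label{state}
Z\bigl(\Omega\setminus\{\omega\in\cK,\ D\le t\}\bigr)\le e^{-cN}Z(\Omega).
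\end{equation}
It is a retrieval state if $m>0$ on $\cK$.

This definition has a direct dynamical meaning. Start the asynchronous heat-bath
dynamics from the Gibbs measure conditioned on $\Omega$. The dynamics restricted
to $\Omega$ preserves this measure, and agrees with the true one as long as it
stays in $\{\omega\in\cK,\ D\le t\}$. By (\ref{state}) and a union bound, it stays
there whp for $e^{cN/2}$ updates.

\section{Gaussian theory for the non-condensed patterns}\label{s:gauss}

Let $H^G$ be defined by (\ref{ham}), without the error term, with $X,Y$ replaced
by independent standard Gaussian matrices $G,G'$. Let $Z^G$ be its partition
function. For a set $S$ of configurations depending only on $\xi$ we put
\[
F(S)=\frac TN\,\E\ln Z^G(S),\qquad F(\emptyset)=-\infty .
\]
For a subset $\cW$ of $\R^3$, $F(\cW)$ stands for $F(\{\omega\in\cW\})$.

\begin{theorem}\label{t:gauss}
Fix $0<a<1$ and $\alpha,\gamma,T>0$. There are $\epsilon,\kappa>0$ such that, for
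every sequence of non-empty sets $S$ depending only on $\xi$ and every
$t\in(0,\epsilon]$,
\begin{align*}
\frac TN\ln Z(S\cap\{D\le t\})&=F(S)+o(1),\\
\frac TN\ln Z(S\cap\{t<D\le\epsilon\})&\le F(S)-\kappa t^2+o(1).
\end{align*}
\end{theorem}

Applying this to $\{\omega\in\cK\}$ and to $\{\omega\in\cW\setminus\cK\}$ gives
the criterion that we use later.

\begin{corollary}\label{c:crit}
The pair $(\cK,\cW)$ is a one-pattern state if and only if $\{\omega\in\cK\}$ is
non-empty for large $N$ and
$\liminf_N\,[F(\cK)-F(\cW\setminus\cK)]>0$.
\end{corollary}

The proof of the theorem needs three lemmas on functionals of the form
\begin{equation}\label{psi}
\Psi=\frac TN\ln\sum_{\sigma\in S}\exp\beta N\Bigl[h(\sigma)
+\sum_{\mu=1}^p\bigl(Af_\mu(M_\mu)+B\tilde f_\mu(\Lambda_\mu)\bigr)\Bigr].
\end{equation}
At $T=0$ this means the maximum of the square bracket. In this section constants
may depend on $a,\alpha,\gamma,T$.

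\begin{lemma}\label{l:conc}
Let $h$ be any deterministic function. Let the $f_\mu,\tilde f_\mu$ be convex and
differentiable with $|f'(x)|\le2|x|$, except for a bounded number which are
affine with slope in $[-1,1]$. For ternary as well as Gaussian matrices, and for
every $t>0$, there is $c>0$ such that $\Pr(|\Psi-\E\Psi|>t)\le e^{-cN}$ for large
$N$, uniformly in $S$, $h$ and the functions.
\end{lemma}

Fix an even smooth function $\psi$ with $\psi(x)=x^2/2$ for $|x|\le1$,
$0\le\psi''\le1$, and $\psi''(x)=0$ for $|x|\ge2$. For $0<s\le1$ let
$\psi_s(x)=s^2\psi(x/s)$, so that $|\psi_s'(x)|\le\min(|x|,2s)$. Given a set
$\cI$ of rows and $w=(u,v)\in[-1,1]^{\cI}\times[-1,1]^{\cI}$, let
$\Psi_{s,\cI,w}$ be (\ref{psi}) with
\[
f_\mu(x)=u_\mu x-\tfrac12u_\mu^2,\quad
\tilde f_\mu(x)=v_\mu x-\tfrac12v_\mu^2\quad(\mu\in\cI),\qquad
f_\mu=\tilde f_\mu=\psi_s\quad(\mu\notin\cI).
\]

\begin{lemma}\label{l:lind}
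There is a constant $C_0$, independent of $s$, such that uniformly in $S,\cI,w$
\[
|\E\Psi_{s,\cI,w}(X,Y)-\E\Psi_{s,\cI,w}(G,G')|
\le C_0\Bigl(s+\sum_{\mu\in\cI}(|u_\mu|^3+|v_\mu|^3)\Bigr)+o(1).
\]
\end{lemma}

These two lemmas are proved in the appendix. The third one is the source of the
barrier. It says that one Gaussian pattern can be made stronger than the others
without any effect on the free energy.

\begin{lemma}\label{l:spike}
Let $\lambda=\frac12\min(1,\sqrt\alpha)$. Multiplying one row of $G$ and one row
of $G'$ by $\sqrt{1+\lambda}$ changes $F(S)$ by $o(1)$, uniformly in $S$.
\end{lemma}

\begin{proof}
We use the second-moment calculation for spiked Wishart matrices, see
\cite{PWBM}. The Hamiltonian depends on $G$ only through $G^{\mathsf T}G$. Hence
the modified matrix can be replaced by one whose columns, given a uniformly
random unit vector $e\in\R^p$, are independent centred Gaussians with covariance
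$1+\lambda ee^{\mathsf T}$. By Gaussian integration, the density of this law with
respect to the standard one has second moment $\E(1-\lambda^2r^2)^{-N/2}$, where
$r$ is the scalar product of two independent copies of $e$. The density of $r$ is
at most $C\sqrt p\,(1-r^2)^{(p-3)/2}$. Moreover
$1-\lambda^2r^2\ge(1-r^2)^{\lambda^2}$, and $\lambda^2N\le p-3$ for large $N$. So
the second moment is $O(\sqrt p)$, and $O(p)$ for the two matrices together.

For $t>0$ the event $|(T/N)\ln Z^G(S)-F(S)|>t$ is exponentially unlikely under the
standard law, by lemma \ref{l:conc}. By the Cauchy-Schwarz inequality it remains
so under the modified law. Lemma \ref{l:conc} also applies to the modified model,
and the claim follows.
\end{proof}

\begin{proof}[Proof of theorem \ref{t:gauss}]
Put
\[
\kappa=\frac{\lambda\min(A,B)}{4(1+\lambda)},\qquad
\epsilon=\min(1,\kappa/C_0),\qquad
\hat f(x)=\max_{|u|\le\epsilon}\bigl(ux-\tfrac12u^2\bigr).
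\]
Let $\hat Z$ be the sum in (\ref{psi}) with all functions equal to $\hat f$. On
$\{D\le\epsilon\}$ its weights are those of $Z$, up to a factor $e^{o(N)}$. It
therefore suffices to show, for $0\le t\le\epsilon$,
\begin{equation}\label{two}
\frac TN\ln\hat Z(S\cap\{D\ge t\})\le F(S)-\kappa t^2+o(1),\qquad
\frac TN\ln\hat Z(S)\ge F(S)-o(1).
\end{equation}

Fix $0<s\le\epsilon/2$. Whp the operator norms of $X$ and $Y$ are at most
$R\sqrt N$ for a constant $R$, so that $|M|,|\Lambda|\le R$ for all $\sigma$.
Given $\sigma$, let $\cI$ be the set of rows with
$\max(|M_\mu|,|\Lambda_\mu|)>s$. Then $|\cI|\le2R^2/s^2$, and in the other rows
$\hat f$ takes the same values as $\psi_s$. In the rows of $\cI$ we replace the
vector of maximizers in the definition of $\hat f$ by a point $w$ at Euclidean
distance at most $s$, taken from a fixed finite subset of
$[-\epsilon,\epsilon]^{2|\cI|}$. This changes the square bracket in (\ref{psi}) by
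at most $Cs$, with $C$ independent of $s$. If $D(\sigma)\ge t$ then
$|w|\ge t-s$. There are only polynomially many pairs $(\cI,w)$, so lemmas
\ref{l:conc} and \ref{l:lind} yield
\begin{equation}\label{up}
\frac TN\ln\hat Z(S\cap\{D\ge t\})\le
\max_{\cI,\ |w|\ge t-s}\bigl[\E\Psi_{s,\cI,w}(G,G')+\kappa|w|^2\bigr]+Cs+o(1).
\end{equation}

In the Gaussian model $\sum_{\mu\in\cI}u_\mu M_\mu=|u|\,g\cdot\sigma/N$, where $g$
is a standard Gaussian vector independent of the remaining rows. The same holds
for $v$. We now use
\[
|u|x-\frac{|u|^2}2\le\frac{1+\lambda}2x^2-\frac{\lambda}{2(1+\lambda)}|u|^2,
\qquad \psi_s(x)\le\frac{x^2}2,
\]
and the fact that adding rows can only increase $Z^G$. By lemma \ref{l:spike},
\[
\E\Psi_{s,\cI,w}(G,G')\le F(S)-2\kappa|w|^2+o(1).
\]
Inserting this in (\ref{up}) and letting $s\to0$ gives the first inequality in
(\ref{two}).

For the second one, consider the part of $Z^G(S)$ with
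$\max(|M_\mu|,|\Lambda_\mu|)>s$ for a given $\mu$. It is at most
$\exp[-\beta N\lambda\min(A,B)s^2/2]$ times the partition function in which row
$\mu$ of both matrices is multiplied by $\sqrt{1+\lambda}$. By lemmas
\ref{l:conc} and \ref{l:spike} and a union bound over $\mu$, the configurations
with $D>s$ are whp negligible in $Z^G(S)$. Hence
$\E\Psi_{s,\emptyset}(G,G')\ge F(S)-o(1)$. Since $\psi_s\le\hat f$, lemmas
\ref{l:conc} and \ref{l:lind} give $(T/N)\ln\hat Z(S)\ge F(S)-C_0s-o(1)$. We let
$s\to0$ again.
\end{proof}

We remark that the restriction on $D$ cannot be dropped. The intersection of the
supports of $j$ patterns has $|\Lambda|^2\ge j\delta a^{2j-1}-o(1)$. For small
$\delta$ and $j\approx1/(2\delta)$ this is close to $1/(2e)$. For Gaussian
patterns, inequality (\ref{chevet}) below gives
$|\Lambda|^2\le1/(2\pi)+O(\sqrt\alpha)$ for all supports, which is smaller at
small loading.

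\section{Retrieval properties at high activity}\label{s:ret}

By corollary \ref{c:crit} we can work with $H^G$ from now on. By lemma
\ref{l:conc}, a bound on $(T/N)\ln Z^G$ that holds whp also holds for $F$, up to
$o(1)$. We write $\od$ for a quantity that is whp bounded, uniformly in the
configurations concerned, by a deterministic number tending to zero with $\delta$.
Constants $C$ are now absolute. We use that whp the operator norm of $G$ is at
most $(1+\sqrt\alpha+o(1))\sqrt N$.

Let $\Phi$ be the standard normal distribution function and
$I(\rho)=\Phi'(\Phi^{-1}(\rho))$. The sum of the largest $\rho j$ out of $j$
independent standard Gaussians has mean at most $jI(\rho)$, and equals
$jI(\rho)+o(j)$ uniformly in $\rho$. For a finite set of vectors $x$ of length
$\sqrt{qN}$, the Chevet-Gordon inequality \cite{Go} states that
\begin{equation}\label{chevet}
\E\max_x|Gx|\le N\sqrt{\alpha q}+\E\max_x g\cdot x ,
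\end{equation}
where $g$ is a standard Gaussian vector. By Gaussian concentration,
$\max_x|Gx|/N$ deviates from its mean by more than $t$ with probability at most
$2e^{-Nt^2/2}$.

\subsection{The state with the smaller overlap}

\begin{theorem}\label{t:low}
There are absolute constants $\delta_0,T_0>0$ with the following property. For
$0<1-a\le\delta_0$, $\gamma\ge1$, $0<\alpha\le0.064$ and $0<T\le T_0$, the network
has a one-pattern state on whose core
\[
0.497\le q\le0.8,\qquad x_-\le0.036\,q,\qquad 0.46\le m\le0.81 .
\]
\end{theorem}

The mechanism is the following. The biquadratic noise is so strong that it
selects the support almost by itself. It can leave at least half of the neurons
active, and on these the signs form a Hopfield network with loading $\alpha/q$.

\begin{proof}
We split $-H^G/N=U(n)+V(\sigma)$, with
\[
U=\frac\gamma2l^2+\frac B2\cE(n),\qquad
\cE(n)=\frac{|G'n|^2}{N^2}-\alpha q,\qquad
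V=\frac12\Bigl(m^2+A\frac{|G\sigma|^2}{N^2}-\alpha Aq\Bigr).
\]
All estimates below hold whp for small $\delta$, and the terms $\od$ are uniform
in $\alpha$ and $\gamma$. The bound on the norm of $G$ gives $V\le2$.

\emph{Step 1: complementing the support.} Let $U^*(q)$ be the maximum of $U$ at
activity $q$. We claim that
\begin{equation}\label{compl}
U^*(q)\le U^*(1-q)+o(1)\qquad\text{uniformly in }q\le\tfrac12 .
\end{equation}
Write $n=q\mathbf 1+\bar n$, so that $\bar n\perp\mathbf 1$. The vector
$G'\mathbf 1$ has length $N(\sqrt\alpha+o(1))$ and is independent of the
restriction of $G'$ to $\mathbf 1^\perp$. Rotating it onto the first axis we
obtain, jointly in law for all $n$,
\begin{equation}\label{dec}
\cE(n)=2q\sqrt\alpha\,z+z^2+\frac{|G''\bar n|^2}{N^2}-\alpha q(1-q)+o(1),
\qquad z=\frac{g\cdot\bar n}N .
\end{equation}
Here $g$ and the $(p-1)\times N$ matrix $G''$ are independent and standard
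Gaussian. Replacing $n$ by $\mathbf 1-n$ sends $(q,\bar n,l)$ to
$(1-q,-\bar n,-l+o(1))$. Whether or not we also replace $g$ by $-g$, only the
first term of (\ref{dec}) changes. For one of the two choices it becomes
$2(1-q)\sqrt\alpha|z|\ge2q\sqrt\alpha z$. So, up to $o(1)$, $U^*(q)$ is bounded by
the larger of two variables that both have the law of $U^*(1-q)$. Lemma
\ref{l:conc} at $T=0$ now gives (\ref{compl}).

\emph{Step 2: the favourable supports.} Let $\cN=\{n:U(n)\ge\max U-5\}$. Since
$|l|\le1+o(1)$, $B=\gamma/(a\delta)$ and $\gamma\ge1$,
\begin{equation}\label{near}
\cE(n)\ge\max\cE-11\delta\qquad(n\in\cN).
\end{equation}
Choosing for $n$ in (\ref{dec}) the half of the sites where $g$ is largest gives
\[
\max\cE\ge I(\tfrac12)^2+\sqrt\alpha\,I(\tfrac12)-o(1)\ge0.159+0.398\sqrt\alpha .
\]
For $q\ge0.8$ we have $I(q)<0.28$, so (\ref{chevet}) gives
$\cE\le0.0784+0.56\sqrt\alpha$. These two bounds differ by more than $0.03$. Hence
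$q\le0.8$ on $\cN$.

Next we show that $\cN$ is small. Let $\cE^+(n)=\cE(n)+(g\cdot n)^2/N^2$, where
$g$ is a new Gaussian row. The function $\cE^+$ exceeds the average of the $p+1$
functions obtained from it by deleting one row by
$(|G'n|^2+(g\cdot n)^2)/((p+1)N^2)$. Each of these functions has the law of $\cE$.
So the non-negative variable $\max\cE^+-\max\cE$ has mean $O(1/N)$. By
(\ref{near}),
\[
\max_{n\in\cN}\,(g\cdot n)^2/N^2\le11\delta+\max\cE^+-\max\cE .
\]
Therefore $\E_g\max_{n\in\cN}g\cdot n\le N\sqrt{12\delta}$ whp. Sudakov's
inequality \cite{V} states that $j$ vectors at mutual distances at least $r$
satisfy $r\sqrt{\ln j}\le C\,\E\max g\cdot x$. Thus a maximal subset of $\cN$ with
mutual Hamming distances at least $\sqrt\delta N$ has at most $e^{C\sqrt\delta N}$
elements. The Hamming balls of radius $\sqrt\delta N$ around them cover $\cN$, so
\begin{equation}\label{entropy}
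N^{-1}\ln|\cN|=\od .
\end{equation}

\emph{Step 3: the signs.} For a support $n$, define $\sigma^n$ by
$\sigma^n_i=\xi_in_i$ if $\xi_i\ne0$ and $\sigma^n_i=n_i$ otherwise. Let $\sigma$
have support $n\in\cN$ with $q\ge0.496$, and put $\rho=x_-/q$. Then
$m=q(1-2\rho)+\od$. Outside the zeros of $\xi$, the configuration $\sigma$ is
obtained from $\sigma^n$ by reversing $\rho qN$ non-zero entries. The signs on the
zeros of $\xi$ affect $|G\sigma|/N$ only by $O(\sqrt\delta)$.

The matrix $G$ is independent of $\cN$. We apply (\ref{chevet}) for fixed $n$ and
$\rho$, and then take a union bound using (\ref{entropy}). This gives,
simultaneously for all such $\sigma$,
\[
|G\sigma|/N\le\sqrt{\alpha q}+2qI(\rho)+\od,\qquad
|G\sigma^n|/N=\sqrt{\alpha q}+\od .
\]
Since $\sqrt{\alpha/q}\le0.3593$, it follows that
\begin{equation}\label{V}
V(\sigma^n)=\frac{q^2}2+\od,\qquad
V(\sigma)\le\frac{q^2}2\bigl(1+4\Delta(\rho)\bigr)+\od,
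\end{equation}
where $\Delta(\rho)=0.3593\,I(\rho)+I(\rho)^2-\rho(1-\rho)$.

At $\rho_0=\Phi(-1.8)=0.035930\ldots$ we have $I(\rho_0)=0.078950\ldots$ and
$\Delta(\rho_0)<-3\cdot10^{-5}$. Fix $\rho_1\in(\rho_0,0.036)$ such that
$\Delta\le-3\cdot10^{-5}$ on $[\rho_0,\rho_1]$ and $I(\rho_1)\le0.08$. The maximum
of $I(\rho)-x\rho$ over $\rho$ is $\Phi'(x)-x\Phi(-x)$. So on $[0,\rho_1]$
\[
\Delta(\rho)\le0.44\,\bigl(I(\rho)-2.19\rho\bigr)
\le0.44\,\bigl(\Phi'(2.19)-2.19\,\Phi(-2.19)\bigr)<0.0025 .
\]

\emph{Step 4: the barrier.} We take
\begin{align*}
\cW&=\{0.496<q<0.81,\ x_-<\rho_1q\},\\
\cK&=\{0.497\le q\le0.8,\ 0\le x_-\le\rho_0q,\ 0\le x_0\le2\delta\}.
\end{align*}
The bounds in the theorem hold on $\cK$ for small $\delta$. For large $N$ every
configuration has $x_0\le2\delta$. Let $\omega(\sigma)\in\cW\setminus\cK$, and let
$n$ be the support of $\sigma$. We exhibit a configuration in $\{\omega\in\cK\}$
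for which $U+V$ is larger by at least $10^{-5}$. There are three cases.
\begin{itemize}
\item Suppose $U(n)<\max U-4$. By (\ref{compl}) some $n'$ of activity at least
$1/2$ has $U(n')\ge\max U-o(1)$. By step 2 its activity is at most $0.8$. Since
$V(\sigma)\le2$ and $V(\sigma^{n'})\ge0$, the configuration $\sigma^{n'}$ gains at
least $1$.
\item Suppose $U(n)\ge\max U-4$ and $q<0.497$. By (\ref{compl}) some $n'\in\cN$ of
activity $1-q$ has $U(n')\ge U(n)-o(1)$. By (\ref{V}), $\sigma^{n'}$ gains at least
$\frac12(0.503^2-1.01\cdot0.497^2)-\od>10^{-3}$.
\item Suppose $U(n)\ge\max U-4$ and $q\ge0.497$. Then $q\le0.8$, so
$\rho_0<\rho<\rho_1$. By (\ref{V}), $\sigma^n$ gains at least
$6\cdot10^{-5}q^2-\od>10^{-5}$.
\end{itemize}
Hence $F(\cK)-F(\cW\setminus\cK)\ge10^{-5}-T\ln3-o(1)$, and corollary \ref{c:crit}
applies for small $T$.
\end{proof}

\subsection{The state with the larger overlap}

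We now take $\gamma=1$ and put $L=\ln(1/\delta)$. Define
\[
k_c(\tau)=2\quad(0\le\tau\le1),\qquad
k_c(\tau)=2\tau(2-\tau)\quad(\tau>1),\qquad k_c(\infty)=-\infty .
\]

\begin{theorem}\label{t:high}
Let $\gamma=1$. Let $(\delta,\alpha,T)$ run through a sequence of positive values
such that $\delta\to0$, $\alpha\to0$, $T$ stays bounded, and
\[
\alpha L/\delta^2\to k\in[0,\infty],\qquad TL\to\tau\in[0,\infty].
\]
\begin{enumerate}
\item[(i)] If $k<k_c(\tau)$, then eventually there is a one-pattern state, with
$m\to1$ and $l\to1$ uniformly on its core.
\item[(ii)] If $k>k_c(\tau)$ and $\zeta>0$, then eventually there is no
one-pattern state whose core lies in $\{m\ge\frac12+\zeta\}$.
\end{enumerate}
\end{theorem}

In the proof $\od$ refers to the given sequence.

\begin{proof}[Proof of (i)]
Here $\alpha=O(\delta^2/L)$. Put $\varrho=\delta/L^3$ and
\begin{align*}
\cW&=\{a-x_++x_0<2\varrho\},\\
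\cK&=\{a-x_++x_0\le\varrho,\ x_-\ge0,\ x_0\ge0,\ x_++x_-\le a+\varrho\}.
\end{align*}
On $\cK$ both $m$ and $l$ are $1+O(L^{-3})$. For large $N$ we have
$\omega(\xi)\in\cK$, and a configuration with $\omega\in\cW\setminus\cK$ has
Hamming distance $d\in[\varrho N/2,3\varrho N]$ from $\xi$. There are at most
$(2eN/d)^d=e^{dL(1+\od)}$ configurations at such a distance $d$.

Suppose that $\sigma$ is obtained from $\xi$ by switching off $d_1$ neurons,
reversing $d_2$ and switching on $d_3$. Then $Nm$ decreases by $(d_1+2d_2)/a$ and
$Nl$ by $d_1/a+d_3/\delta$. Both $m$ and $l$ remain $1+\od$, and
$\alpha(A+B)=\od$. So
\[
N[h(\sigma)-h(\xi)]\le-(2-\od)d .
\]

Let $v=\sigma-\xi$ and $v'=n-\xi^2$, where $\xi^2$ is the support of $\xi$. Then
$|v|\le2\sqrt d$ and $|v'|\le\sqrt d$. Gaussian concentration and a union bound
give, whp for all these configurations,
\[
|Gv|,\ |G'v'|\le2\sqrt d\,\bigl(\sqrt p+2\sqrt{dL}\bigr).
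\]
Also $|G\xi|,|G'\xi^2|\le N\sqrt\alpha$ whp. Consequently
\[
\frac{A|Gv|^2+B|G'v'|^2}N\le Cd\,\frac{\alpha+\varrho L}\delta=d\,\od,\qquad
\frac{A|G\xi||Gv|}N\le Cd\Bigl(\frac\alpha{\sqrt\varrho}+\sqrt{\alpha L}\Bigr)
=d\,\od .
\]
The remaining term of $H^G(\xi)-H^G(\sigma)$ is $B\,G'\xi^2\cdot G'v'/N$. It is at
most $b|G'v'|$ with $b=B\sqrt\alpha$. We have $b^2L\to k$ and
$b\sqrt{pd}=d\,\od$. Thus
\begin{equation}\label{gain}
H^G(\xi)-H^G(\sigma)\le-(2-\od)d+bQ(\sigma),\qquad Q(\sigma)=|G'v'|-\sqrt{pd}.
\end{equation}
By Gaussian concentration $\E e^{xQ}\le e^{x^2d/2}$ for $x\ge0$.

Since $k<k_c(\tau)$, there is $\tau'>\tau$ with $\tau'+k/(2\tau')<2$. Put
$T'=\tau'/L$, which eventually exceeds $T$. By the monotonicity of $\ell^p$ norms
and Markov's inequality, whp for all $d$ in the above range,
\[
T\ln\sum_\sigma e^{bQ/T}\le T'\ln\sum_\sigma e^{bQ/T'}
\le d\Bigl(\tau'+\frac k{2\tau'}+\od\Bigr),
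\]
where the sums run over the configurations at distance $d$. Together with
(\ref{gain}) this shows that $Z^G(\{\omega\in\cW\setminus\cK\})$ is exponentially
smaller than $e^{-\beta H^G(\xi)}$. Corollary \ref{c:crit} completes the proof.
\end{proof}

\begin{proof}[Proof of (ii)]
Suppose that $(\cK,\cW)$ is such a state, with $\delta$ small. Let $\pi$ be the
Gibbs measure of $H^G$ conditioned on $\omega\in\cW$. We call a property typical
if its $\pi$-probability is $1-o(1)$. By corollary \ref{c:crit}, $\omega\in\cK$ is
typical. Since $q\ge am$, the fraction $y=1-q$ of inactive neurons then satisfies
$y\le(1-\zeta)/2$.

Let $P_i(\sigma)$ be the probability that a heat-bath update for $H^G$ sets
neuron $i$ to zero, and let $\bar P=N^{-1}\sum_iP_i$. If $\omega(\sigma)\in\cK$ and
$N$ is large, $P_i$ is also the conditional probability of $\sigma_i=0$ under
$\pi$, given the other neurons. Hence
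\begin{equation}\label{stat}
\langle\bar P-y\rangle_\pi=o(1).
\end{equation}
We show that typically $\bar P-y$ exceeds a positive number independent of $N$.
This contradicts (\ref{stat}).

\emph{Step 1: the noise is at least its bare value.} Put $b(\sigma)=B|G'n|/N$. We
divide the configurations with $\omega\in\cK$ into classes $S$ with a fixed value
of $\omega$. There are at most $(N+1)^3$ classes, so lemma \ref{l:conc} holds for
all of them at once. Let $Z_0(S)$ be $Z^G(S)$ without the term $B|G'n|^2/(2N)$ in
the energy. Jensen's inequality gives
$\E\ln Z^G(S)\ge\E\ln Z_0(S)+\beta Bpq/2$. The configurations with
$|G'n|^2<a\alpha qN^2$ contribute at most $Z_0(S)e^{\beta Ba\alpha qN/2}$ to
$Z^G(S)$, which is whp an exponentially small part. So typically
\begin{equation}\label{b1}
b^2\ge aB^2\alpha q .
\end{equation}

\emph{Step 2: inactive neurons amplify the noise.} Fix $\nu\in(0,\frac12)$, to be
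chosen in terms of $k$ and $\tau$. We claim that if $\alpha\le\delta^{3/2}$, then
typically
\begin{equation}\label{b2}
y\ge\delta^{1-\nu}\quad\Longrightarrow\quad b\ge By/4\ge\delta^{-\nu}/4 .
\end{equation}
Consider a class $S$ with $y\ge\delta^{1-\nu}$. All its members have the same
number $ay'N$ of zeros on the support of $\xi$, with $y/2\le y'\le1/2$. Let $g$ be
the first row of $G'$. Define a support $n^*$ by placing these zeros where $g$ is
smallest, and by placing $x_0N$ ones on the first sites outside the support of
$\xi$. Since $I(x)\ge0.79x$ on $[0,\frac12]$, we have whp for all these classes
\[
|G'n^*|/N\ge g\cdot n^*/N=aI(y')+o(1)\ge y/3 .
\]

Each $\sigma\in S$ can be turned into some $\sigma^*\in S$ with support $n^*$ by
switching neurons off and on, the new signs being chosen so as to preserve $x_-$.
At most $2yN$ neurons change. There are at most $e^{CyLN}$ possible differences
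$\sigma-\sigma^*$, so the map is at most $e^{CyLN}$ to one. A union bound over the
differences gives, whp,
\[
|G(\sigma-\sigma^*)|\le C\sqrt{yN}\bigl(\sqrt p+\sqrt{yLN}\bigr)\le CyLN,
\]
where we used $\alpha\le y$. The function $h$ is constant on $S$. Hence, if
$|G'n|/N<y/4$,
\[
H^G(\sigma)-H^G(\sigma^*)\ge Ny\,(By/50-CL).
\]
Now $By\ge\delta^{-\nu}\gg L$, and $T$ is bounded. So these configurations carry an
exponentially small part of $Z^G(S)$, which proves (\ref{b2}).

\emph{Step 3: the local fields.} Let $G_i$ and $G_i'$ be the columns of $G$ and
$G'$. Their squared lengths are $\alpha N+o(N)$, uniformly in $i$. Let $e$ and $e'$
be unit vectors along $G\sigma$ and $G'n$. At a site with $\xi_i\ne0$, the value
of $-H^G$ with the neuron set to $\pm1$ exceeds its value with the neuron set to
$0$ by at most
\[
\frac{|m|+l}a+\frac{A|G_i\cdot G\sigma|}N+A\alpha+\frac{B\,G_i'\cdot G'n}N+o(1)
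\le2+\od+2|G_i\cdot e|+b\,G_i'\cdot e' .
\]
Here the diagonal terms have cancelled against the last term of $h$, and a term
$-B\alpha n_i\le0$ has been dropped.

The sets $\{(g,g'):|g\cdot e|\le r,\ g'\cdot e'\le-x\}$, for arbitrary $e,e',r,x$,
are intersections of three half-spaces in $\R^{2p}$. They form a class of
Vapnik-Chervonenkis dimension $O(p)$. For such a class, the largest difference
between frequency and probability in a sample of size of order $N$ has mean at
most $C\sqrt{p/N}$ \cite{V}. It concentrates by the bounded differences
inequality. Therefore whp, for all $\sigma$, $x\ge0$ and $r>0$,
\begin{equation}\label{P}
\bar P\ge\frac{a\,\Phi(-x)\,(2\Phi(r)-1)-C\sqrt\alpha}
{1+2\exp\beta(2+2r+\od-bx)} .
\end{equation}

\emph{Step 4: the drift.} Let $\sigma$ be typical. Suppose first that
$\alpha>\delta^{3/2}$ or $y\ge\delta^{1-\nu}$. Then
$b\ge\frac14\min(\delta^{-1/4},\delta^{-\nu})$ by (\ref{b1}) or (\ref{b2}). Taking
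$x=b^{-1/2}$ and $r=b^{1/4}$ in (\ref{P}) gives $\bar P\ge\frac12-\od$, so
$\bar P-y\ge\zeta/4$.

Suppose next that $\alpha\le\delta^{3/2}$ and $y<\delta^{1-\nu}$. By (\ref{b1}),
$b\sqrt L\ge\sqrt k-\od$ if $k<\infty$, and $b\sqrt L\to\infty$ if $k=\infty$. We
take a small fixed $r$ and $x=\theta\sqrt L$, so that
$\Phi(-x)=\delta^{\theta^2/2+\od}$. In each of the following cases (\ref{P}) gives
$\bar P\ge\delta^{\chi+\od}$ with an exponent $\chi<1$.
\begin{itemize}
\item If $k=\infty$, take $\theta=1$. The denominator is at most $3$ and
$\sqrt\alpha\le\delta^{3/4}$, so $\chi=1/2$.
\item If $2<k<\infty$, take $2/\sqrt k<\theta<\sqrt2$. The denominator is at most
$3$ and $\sqrt\alpha=O(\delta)$, so $\chi=\theta^2/2$.
\item If $k\le2$, then $\tau>1$. Take $\theta=\sqrt k/\tau<\sqrt2$. Again
$\sqrt\alpha=O(\delta)$, and
\[
\chi=\frac{\theta^2}2+\frac{2+2r-\theta\sqrt k}\tau
=\frac2\tau-\frac k{2\tau^2}+\frac{2r}\tau ,
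\]
read as $0$ for $\tau=\infty$. For small $r$ this is less than $1$, because
$k>2\tau(2-\tau)$.
\end{itemize}
The exponent $\chi$ does not depend on $\nu$, and we choose $\nu<(1-\chi)/2$. Then
$\bar P-y\ge\delta^{1-2\nu}-\delta^{1-\nu}>0$. This is the required contradiction
with (\ref{stat}).
\end{proof}

\subsection{Coexistence and the critical capacity}

Let $\gamma=1$. When $k<k_c(\tau)$, both $\alpha$ and $T$ tend to zero, so theorem
\ref{t:low} applies as well as theorem \ref{t:high}(i). The same pattern then has
two retrieval states with disjoint cores. When the curve $k=k_c(\tau)$ is crossed,
the state with the larger overlap disappears and the other one remains. This curve
is thus the outer boundary, for $a\to1$, of a coexistence region of the kind seen
numerically in \cite{BV}.

Define $\alpha_c(a,\gamma,T)$ as the supremum of the loadings for which a
one-pattern retrieval state exists. Theorem \ref{t:low} gives
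\[
\alpha_c(a,\gamma,T)\ge0.064\qquad
\text{for }1-\delta_0\le a<1,\quad\gamma\ge1,\quad0<T\le T_0 .
\]
In particular, at these activities and temperatures the capacity also stays
bounded away from zero as $\gamma\to\infty$. For $\gamma=1$ and $T\le1/L$, the
second state extends the range of loadings of the first by a factor of at least
$(0.032-\od)L/\delta^2$.

\section{Concluding remarks}\label{s:concl}

At high activity and low positive temperature the BEG network first loses the
information on which neurons should be active, at a loading that vanishes as
$a\to1$. It keeps the signs of the neurons that remain active up to a loading of
order one. In both states only one pattern is condensed, and theorem
\ref{t:gauss} shows why no further patterns condense.

The constants $\delta_0$ and $T_0$ produced by the proof are very small, so the
value $a=0.8$ of \cite{BV} is not covered. Neither is $T=0$, because our threshold
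$\epsilon$ vanishes with $T$. We also do not expect $0.064$ to be optimal. Taking
$a\to1$ formally in the zero-temperature replica-symmetric equations of \cite{BV}
gives $q=\Phi(x)$, with $x=\frac12\phi\sqrt{\alpha/q}$ and
$\phi/(1-\phi)=\Phi'(x)/\sqrt{\alpha q}$. Combined with the Hopfield value
$\alpha/q\approx0.138$, this suggests a limiting capacity near $0.076$. This last
number is a heuristic estimate and is not proved here.

\appendix

\section{Proofs of lemmas \ref{l:conc} and \ref{l:lind}}

\begin{proof}[Proof of lemma \ref{l:conc}]
The function $\Psi$ is convex in the pair of matrices, and
$\partial\Psi/\partial X_{\mu i}=(A/N)\langle f_\mu'(M_\mu)\sigma_i\rangle$, where
the brackets denote the Gibbs average. A similar formula holds for $Y$, and at
$T=0$ for subgradients. Consider the convex set on which both operator norms are
at most $R\sqrt N$. For large $R$ its complement has probability at most $e^{-N}$
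\cite{V}. On this set $|M|,|\Lambda|\le R$, so the gradient has length at most
$C/\sqrt N$. The supremum of the tangent planes at the points of this set is a
convex $C/\sqrt N$-Lipschitz function that agrees with $\Psi$ there.

A convex $\ell$-Lipschitz function of independent bounded vectors, here the pairs
$(X_{\mu i},Y_{\mu i})$, deviates from its median by more than $t$ with
probability at most $4e^{-ct^2/\ell^2}$ \cite{T}. The same bound holds for Gaussian
entries. Finally, $\Psi$ and its extension differ from $\Psi(0,0)$ by at most a
polynomial in $N$ and the operator norms. So the exceptional set contributes
$o(1)$ to the mean, and the median can be replaced by $\E\Psi$.
\end{proof}

\begin{proof}[Proof of lemma \ref{l:lind}]
We evaluate $\Psi=\Psi_{s,\cI,w}$ at $\sqrt r\,(X,Y)+\sqrt{1-r}\,(G,G')$ and
differentiate its mean with respect to $r\in(0,1)$. Fix an entry $(\mu,i)$, put
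$z=(X_{\mu i},Y_{\mu i})$, and regard $\Psi$ as a function $\varphi$ of
$\sqrt r z\in\R^2$. After a Gaussian integration by parts, this entry contributes
\[
\frac1{2\sqrt r}\,\E\,z\cdot\nabla\varphi(\sqrt rz)
-\frac12\,\E\operatorname{tr}\nabla^2\varphi(\sqrt rz).
\]
The vector $z$ is bounded, centred, has unit covariance and is independent of
$\varphi$. By Taylor expansion at the origin, the contribution is at most
$C\,\E\sup|\nabla^3\varphi|$ in absolute value, with the supremum taken over a
fixed ball.

For $\mu\in\cI$ the exponent in (\ref{psi}) is affine in the entry, and
$|\nabla^3\varphi|\le C(|u_\mu|^3+|v_\mu|^3)/N$. Summing over $i$ and $\mu\in\cI$
gives the second term of the lemma.

For $\mu\notin\cI$ the first three derivatives of the exponent are bounded by
\[
C\bigl(|\psi_s'(M_\mu)|+|\psi_s'(\Lambda_\mu)|\bigr),\qquad C/N,\qquad C/(sN^2)
\]
respectively. Since $|\psi_s'|\le2s$ and $|\psi_s'(x)|^3\le2sx^2$, we find
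\[
|\nabla^3\varphi|\le\frac CN\Bigl(s\,\langle M_\mu^2+\Lambda_\mu^2\rangle
+\frac sN+\frac1{sN^2}\Bigr).
\]
Moving the entry within the ball changes the Gibbs weights by a bounded factor and
the overlaps by $O(1/N)$. So the same bound holds for the supremum, with the
average taken at the actual interpolated matrices. The sum over all these entries
is then at most $Cs\,(1+\E\langle|M|^2+|\Lambda|^2\rangle)+C/(sN)$. The squared
operator norms of the interpolated matrices have mean $O(N)$, so this is at most
$Cs+o(1)$.
\end{proof}

\end{document}
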